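# WHEN IS CONSENSUS FORCED? A ROBUST MIRKIN THEOREM FOR MULTI-MODAL GRAPHS AND TIGHT SOUNDNESS FOR AND TESTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study rules that fuse $\ell$ modalities into one graph by deciding each pair of vertices from the set of modalities that put the pair in a common cluster. Assume that the modalities are independent, and that each has at least three clusters, no two of which cover more than a $1-\gamma$ fraction of the vertices. We prove that if a random triple violates transitivity with probability $\varepsilon$, then the fused graph is $O_\gamma(\varepsilon^{1/4})$-close to the empty graph or to the consensus of a fixed subset of the modalities. The bound does not depend on $\ell$. For clusters of equal size it improves to $6\sqrt\varepsilon$, which is tight up to a constant factor.

We also prove a robust version of Mirkin's theorem with a polynomial rate. It allows pair-dependent rules and any independent random partitions in which every pattern on three vertices has probability bounded below. Finally, we show that a Boolean function that fails the test $f(x\wedge y)=f(x)\wedge f(y)$ on an $\varepsilon$ fraction of all pairs is $\sqrt{12\varepsilon}$-close to zero or to an AND. This is tight up to a constant factor, and gives the polynomial rate left open by Filmus, Lifshitz, Minzer and Mossel.

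## 1 INTRODUCTION

Multi-modal clustering combines several descriptions of the same objects. When the modalities induce different partitions, one must first decide what the joint clusters should be. Anonymous (2027) postulates a master graph in which two vertices share a cluster exactly when they share one in every modality, and studies how to recover these *consensus clusters*. Many other methods build a joint graph by voting, averaging or thresholding. This leads to a question that precedes the design of any algorithm: can some other pairwise rule turn complementary modalities into a graph with clear clusters, or is consensus forced?

Mirkin (1975) answered the exact version of this question. A pairwise rule that respects unanimity and returns a partition on *every* input must intersect the partitions of a fixed set of modalities. Clustering algorithms, however, only need a graph that is close to a partition on typical inputs. We therefore need a robust theorem, with an error bound that survives when there are many modalities.

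We prove such a theorem for independent modalities. Our results are as follows, and all bounds are independent of $\ell$.

- **Fused graphs (Theorem 3).** Suppose each modality has at least three clusters, no two of which cover more than a $1-\gamma$ fraction of the vertices. Then a fused graph with transitivity error $\varepsilon$ is $O_\gamma(\varepsilon^{1/4})$-close to a consensus graph or to the empty graph. A local form of the theorem has linear error, and remains informative however many clusters the fused graph has.
- **A robust Mirkin theorem (Theorem 4).** A polynomial bound holds for pair-dependent rules and for all independent random partitions that give probability at least $\alpha$ to each pattern on each triple. Its exponent depends only on $\alpha$.
- **AND testing (Theorem 2).** We determine the soundness of the AND test under the uniform distribution, up to a constant factor.

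All three follow from one structure theorem (Theorem 1). Theorem 5 adds a spectral counterpart for weighted fusion of modalities with at least three equal clusters.

## 2 RELATED WORK

Our work relates to multi-modal clustering with modality-specific partitions. Anonymous (2027) and Gao et al. (2026) take the intersections of these partitions as the target and study their recovery. Cohen-Addad et al. (2024) study a multi-view block model and the limits of clustering the union of its graphs. Fred & Jain (2005) fuse partitions by counting agreements on each pair. We ask which targets a pairwise rule can produce at all, and we use none of the recovery theorems of these papers.

Our work also belongs to quantitative social choice. The exact theory for partitions is due to Mirkin (1975) and Fishburn & Rubinstein (1986). Robust versions of Arrow's theorem for rankings were proved by Kalai (2002), Mossel (2012) and Keller (2012), and Filmus (2026) treats the aggregation of classifications. From Mossel we take the use of reverse hypercontractivity, and the idea of splitting the objects into groups when rules depend on the pair. The closest result to Theorem 4 is the theorem of Alekseev & Filmus (2025) on approximate polymorphisms of Boolean predicates. It covers the three-vertex case qualitatively, without a polynomial rate. For clusters of equal size the fused graph is a Cayley graph, and that case of Theorem 3 is in the spirit of the near-subgroup theorem of Fournier (1977).

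The AND test goes back to Parnas et al. (2002). Nehama (2013) proved a soundness bound that depends polynomially on $\ell$. Filmus et al. (2020) removed this dependence, with a rate weaker than any fixed power of $\varepsilon$, and left a polynomial rate open. Chase et al. (2022) extended the qualitative result to other functions. Nehama compares, one coordinate at a time, the influence of a coordinate with the probability that an accepted input vanishes there. Our Lemma 4.1 builds on this comparison, but makes it for all coordinates at once through a spectral sample.

## 3 PRELIMINARIES

We identify $z\in\{0,1\}^\ell$ with the set $\{i:z_i=1\}$. A *rule* is a function $f:\{0,1\}^\ell\to\{0,1\}$. The *consensus rule* of $J\subseteq[\ell]$ is $\mathrm{AND}_J(z)=\mathbf 1[J\subseteq z]$, so that $\mathrm{AND}_\emptyset=1$.

Let $\mu$ be a product measure on $\{0,1\}^\ell$ with biases $t_i=\Pr[z_i=1]\in(0,1)$. We call $\mu$ *$\gamma$-bounded* if $t_i\le1-\gamma$ for all $i$. We write $\mu(f)=\mathbb E_\mu f$ and $\mathrm{dist}_\mu(f,g)=\mu\{f\ne g\}$, and define
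$$\delta_\mu(f)=\min\Big\{\mu(f),\ \min_{J}\mathrm{dist}_\mu(f,\mathrm{AND}_J)\Big\}.$$
This is the distance from $f$ to the nearest consensus rule or to zero.

The functions $\chi_S(z)=\prod_{i\in S}(z_i-t_i)/\sqrt{t_i(1-t_i)}$ form an orthonormal basis, and the coefficients of a rule in this basis satisfy $\sum_S\hat f(S)^2=\mu(f)$. For $I\subseteq[\ell]$ let
$$T_f(I)=\sum_{S\not\subseteq I}\hat f(S)^2=\mathbb E\,\mathrm{Var}(f\mid z_I).$$
This is the least mean squared error with which a function of the coordinates in $I$ can approximate $f$. We use two standard facts, which are derived in Appendix A.

**Lemma 3.1.** *Let $(y_i,z_i)_{i\in[\ell]}$ be independent pairs of non-constant bits. Suppose that, for $i\notin I$, the bits $y_i,z_i$ are never both $1$ and are both $0$ with probability at least $\gamma$. Then all rules $g,h$ satisfy $\Pr[g(y)\ne h(z)]\ge\gamma\,T_g(I)$, where $T_g$ refers to the law of $y$.*

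**Lemma 3.2** (Reverse hypercontractivity; Mossel et al., 2013). *Let $(x_i,y_i)_{i\in[\ell]}$ be independent pairs of bits, each taking all four values with probability at least $\beta$. Then all $F,G:\{0,1\}^\ell\to[0,1]$ satisfy*
$$\mathbb E[F(x)G(y)]\ge\big(\mathbb EF(x)\cdot\mathbb EG(y)\big)^{2/\beta}.$$

## 4 RELATING FUSION RULES TO CONSENSUS RULES

A consensus rule has a special property: whenever it accepts a pattern $x$, it depends only on the coordinates in $x$. In this section we show that a rule with this property on average is close to a consensus rule.

### 4.1 The Structure Theorem for Fusion Rules

Let $f$ and $g$ be rules equipped with $\gamma$-bounded measures $\mu$ and $\nu$, respectively. We define the *defect*
$$\Delta(f,g)=\mathbb E_{x\sim\mu}\big[f(x)\,T_g(x)\big],$$
where $T_g$ refers to $\nu$. For $f\ne0$ we define the *core*
$$J_f=\big\{i:\Pr\nolimits_\mu[x_i=0\mid f(x)=1]\le\gamma/2\big\},$$
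and we define $J_g$ in the same way using $\nu$.

**Theorem 1** (The Structure Theorem). *For $\gamma$-bounded $\mu$ and $\nu$, the following statements hold.*

1. *Every rule $f$ satisfies $\mu(f)\,\delta_\mu(f)\le6\Delta(f,f)/\gamma$.*
2. *Let $f,g\neq0$, and suppose that $\Delta:=\max\{\Delta(f,g),\Delta(g,f)\}\le\gamma^2\mu(f)\nu(g)/6$. Then $J_f=J_g=:J$, and*
$$\mathrm{dist}_\mu(f,\mathrm{AND}_J)\le\frac{6\Delta}{\gamma\,\nu(g)},\qquad \mathrm{dist}_\nu(g,\mathrm{AND}_J)\le\frac{6\Delta}{\gamma\,\mu(f)}.$$

The proof reads one probability in two ways.

**Lemma 4.1.** *Let $f,g\ne0$ and $\kappa\ge2\Delta(f,g)/(\gamma\,\mu(f)\nu(g))$. Then*
$$\text{(a)}\ \ T_g(J_f)\le\kappa\,\nu(g),\qquad\qquad\text{(b)}\ \ \Pr\nolimits_\mu[J_g\not\subseteq x\mid f(x)=1]\le\kappa.$$

*Proof.* Draw $x$ from $\mu$ conditioned on $f(x)=1$. Independently, draw a set $S$ with probability $\hat g(S)^2/\nu(g)$. Then
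$$\Pr[S\not\subseteq x]=\frac{\Delta(f,g)}{\mu(f)\nu(g)}\le\frac{\gamma\kappa}2.\tag{1}$$

Fix $S\not\subseteq J_f$. It contains a coordinate on which $x$ vanishes with probability more than $\gamma/2$. Hence (1) gives $\Pr[S\not\subseteq J_f]\le\kappa$, which is (a).

For (b), let $i\in J_g$. Let $t$ be the bias of $\nu$ at $i$, and let $s=\Pr_\nu[y_i=0\mid g(y)=1]\le\gamma/2$. Since $g$ is Boolean,
$$\begin{aligned}\sum_{S\ni i}\hat g(S)^2&=t(1-t)\Pr\big[g(y^{i\leftarrow1})\ne g(y^{i\leftarrow0})\big]\\&\ge t(1-t)\big(\mathbb E[g\mid y_i=1]-\mathbb E[g\mid y_i=0]\big)=\nu(g)(1-t-s).\end{aligned}$$
Thus $\Pr[i\in S]\ge\gamma/2$. Every fixed $x$ with $J_g\not\subseteq x$ therefore has $\Pr_S[S\not\subseteq x]\ge\gamma/2$, and (1) gives (b). □

**Lemma 4.2.** *Let $f\neq0$ and $\kappa\le1/3$. If $T_f(J)\le\kappa\mu(f)$ and $\Pr_\mu[J\not\subseteq x\mid f(x)=1]\le\kappa$, then $\mathrm{dist}_\mu(f,\mathrm{AND}_J)\le3\kappa\mu(f)$.*

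*Proof.* Let $M=\mu(\mathrm{AND}_J)$ and $b=\mathbb E[f\mid J\subseteq x]$. The subcube $\{x:J\subseteq x\}$ contributes $Mb(1-b)$ to $\mathbb E\,\mathrm{Var}(f\mid x_J)$. The two hypotheses therefore give
$$Mb(1-b)\le\kappa\mu(f),\qquad Mb\ge(1-\kappa)\mu(f).$$
Dividing, we get $1-b\le\kappa/(1-\kappa)\le1/2$, and so $M(1-b)\le2\kappa\mu(f)$. This bounds the disagreement inside the subcube. The disagreement outside it is at most $\kappa\mu(f)$. □

*Proof of Theorem 1.* For part 1 we may assume $f\ne0$. Set $\kappa=2\Delta(f,f)/(\gamma\mu(f)^2)$. If $\kappa>1/3$, then $\delta_\mu(f)\le\mu(f)\le3\kappa\mu(f)$. Otherwise Lemmas 4.1 and 4.2, with $g=f$ and $J=J_f$, give the same bound.

For part 2, set $\kappa=2\Delta/(\gamma\mu(f)\nu(g))\le\gamma/3$. By Lemma 4.1(b), every $i\in J_g$ has $\Pr[x_i=0\mid f(x)=1]\le\kappa\le\gamma/2$. Hence $J_g\subseteq J_f$, and equality holds by symmetry. Lemma 4.1, applied in both orders, now supplies the hypotheses of Lemma 4.2 for both rules. □

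### 4.2 The Soundness of the AND Test

Suppose that each modality clusters the vertices by two attributes, with agreement patterns $x$ and $y$ on some pair. Intersecting the two clusterings within each modality gives the pattern $x\wedge y$. The AND test asks whether fusion commutes with this operation. We treat any number $m\ge2$ of attributes.

**Theorem 2** (AND Testing). *Let $x^1,\dots,x^m$ be independent samples from a $\gamma$-bounded measure $\mu$, and let*
$$\varepsilon=\Pr\big[f(x^1\wedge\dots\wedge x^m)\ne f(x^1)\wedge\dots\wedge f(x^m)\big].$$
*Then $\mu(f)^{m-1}\delta_\mu(f)\le6\varepsilon/\gamma$, and hence $\delta_\mu(f)\le(6\varepsilon/\gamma)^{1/m}$. In particular, $\delta_\mu(f)\le\sqrt{12\varepsilon}$ when $m=2$ and $\mu$ is uniform.*

*Proof.* Fix $x^2,\dots,x^m$, all accepted by $f$. The function $x^1\mapsto f(x^1\wedge\dots\wedge x^m)$ depends only on the coordinates in $x^2$. It therefore differs from $f(x^1)$ with probability at least $T_f(x^2)$. Averaging gives $\varepsilon\ge\mu(f)^{m-2}\Delta(f,f)$. Now apply part 1 of Theorem 1, and use $\delta_\mu(f)\le\mu(f)$. □

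Section 6 shows that the exponent $1/m$ cannot be improved.

## 5 THE CLUSTERS OF A FUSED GRAPH

In this section modality $i$ has $k_i$ clusters, with positive probabilities $\pi_i(1),\dots,\pi_i(k_i)$. Each vertex independently draws a *signature* from $\pi=\bigotimes_i\pi_i$ on $\Omega=\prod_i[k_i]$, and we identify a vertex with its signature.

We call the modalities *$\gamma$-diverse* if every $k_i\ge3$ and $\pi_i(a)+\pi_i(b)\le1-\gamma$ for all $i$ and all $a\ne b$. For example, almost balanced modalities with $k_i\ge3$ and $\pi_i(a)\ge1/(2k_i)$ are $\frac16$-diverse.

The *agreement pattern* of two vertices is $z(u,v)=\{i:u_i=v_i\}$. The *fused graph* $\mathbf H_f$ joins $u$ and $v$ when $f(z(u,v))=1$. We write
$$N(v)=\{u:f(z(u,v))=1\},\qquad d(v)=\pi(N(v)),\qquad \mathcal C_J(v)=\{u:u_J=v_J\}.$$
Thus $\mathcal C_J(v)$ is the consensus cluster of $v$ for the modalities in $J$.

For independent $u$ and $v$, the law $\mu$ of $z(u,v)$ is a product measure with biases $p_i=\sum_a\pi_i(a)^2$. The edge density of $\mathbf H_f$ is $D=\mu(f)$. Its distance from the nearest consensus graph or the empty graph is $\delta=\delta_\mu(f)\le D$.

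The *transitivity error* $\varepsilon$ is the probability that three independent vertices span exactly two edges. If $\mathbf H_f$ can be turned into a disjoint union of cliques by editing an expected $\xi$ fraction of the pairs, then $\varepsilon\le3\xi$. So the following theorem applies whenever the fused graph is close to any clustering.

**Theorem 3** (Main Theorem). *Let the modalities be independent and $\gamma$-diverse. The following statements hold for every $\ell$ and every rule $f$.*

1. *For each $v$ there is a set $\mathcal C(v)$, either empty or equal to $\mathcal C_J(v)$ for some $J=J(v)$, such that*
$$\mathbb E_v\big[d(v)\cdot\pi(N(v)\,\triangle\,\mathcal C(v))\big]\le4\varepsilon/\gamma^2.$$
2. *$D\delta\le5\sqrt\varepsilon/\gamma$, and hence $\delta\le\sqrt{5/\gamma}\;\varepsilon^{1/4}$.*
3. *If no cluster has probability above $3/5$, then $D^2\delta\le16\varepsilon/\gamma^2$, and hence $\delta\le(16\varepsilon/\gamma^2)^{1/3}$.*
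4. *If every $\pi_i$ is uniform, then $D\delta\le36\varepsilon$, and hence $\delta\le6\sqrt\varepsilon$.*

To interpret part 1, let $\tau=\varepsilon/(3\,\mathbb Ed(v)^2)$. This is the probability that a random two-edge path does not close into a triangle. Weight each vertex by $d(v)^2$, the density of such paths centred at it. Then the average *relative* error $\pi(N(v)\triangle\mathcal C(v))/d(v)$ is at most $12\tau/\gamma^2$. This bound involves neither $\ell$ nor the number of clusters of $\mathbf H_f$. Parts 2–4 give one set $J$ for the whole graph.

### 5.1 Analysis of the Main Theorem

For fixed $v$ and random $u$, let $\mu_v$ be the law of $z(u,v)$. It is a $\gamma$-bounded product measure with biases $\pi_i(v_i)$, and
$$\mu_v(f)=d(v),\qquad \mathrm{dist}_{\mu_v}(f,\mathrm{AND}_J)=\pi(N(v)\triangle\mathcal C_J(v)).$$
We measure the local failure of transitivity by
$$e(v)=\mathbb E_u\big[f(z(u,v))\cdot\pi(N(u)\triangle N(v))\big].$$
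The mean of $e(v)$ is the probability that $u$ and $v$ are adjacent and a third vertex is adjacent to exactly one of them. By symmetry, $\mathbb Ee(v)=2\varepsilon/3$.

**Lemma 5.1.** *Every $v$ satisfies $d(v)\,\delta_{\mu_v}(f)\le6e(v)/\gamma^2$.*

*Proof.* Fix $u$ and draw $w\sim\pi$. For $i\notin z(u,v)$, the bits $\mathbf 1[w_i=v_i]$ and $\mathbf 1[w_i=u_i]$ are never both $1$. By diversity, they are both $0$ with probability at least $\gamma$. Lemma 3.1 gives
$$\pi(N(u)\triangle N(v))\ge\gamma\,T_f(z(u,v)),$$
where $T_f$ refers to $\mu_v$. Multiplying by $f(z(u,v))$ and averaging over $u$ gives $e(v)\ge\gamma\Delta(f,f)$, with the defect taken under $\mu_v$. Now apply part 1 of Theorem 1. □

Averaging Lemma 5.1 over $v$ proves part 1 of Theorem 3. If every $\pi_i$ is uniform, then $\mu_v=\mu$ for all $v$ and we may take $\gamma=1/3$. This proves part 4.

For unequal clusters the measures $\mu_v$ can be nearly singular to one another, so the local conclusions do not combine directly. We instead choose one good consensus cluster and change the measure only on its coordinates. The cost of this change is controlled by the probability of that cluster. Appendix B.1 carries this out and proves parts 2 and 3.

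### 5.2 General Partitions and Pair-Dependent Rules

We now drop the assumptions that vertices draw their labels independently and that all pairs use the same rule.

Let $\mathcal V$ be a finite set of at least three vertices, and let $\mathcal P_1,\dots,\mathcal P_\ell$ be independent random partitions of $\mathcal V$. Assume that, for every $i$ and every triple of vertices, $\mathcal P_i$ induces each of the five partitions of the triple with probability at least $\alpha>0$. Each pair $e$ has an agreement pattern $x_e$ with law $\mu_e$, and its own rule $f_e$.

**Theorem 4** (Robust Mirkin Theorem). *There are $C,c>0$, depending only on $\alpha$, with the following property. Suppose that every triple spans exactly two fused edges with probability at most $\varepsilon$, where $\varepsilon>0$. Then there are a partition of $\mathcal V$ into groups and rules $f_e^*$ such that $\mathrm{dist}_{\mu_e}(f_e,f^*_e)\le C\varepsilon^c$ for every pair $e$, and:*

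- *$f^*_e=0$ if $e$ joins different groups;*
- *$f_e^*=f_e$ if $e$ is itself a group;*
- *within each group of at least three vertices, all pairs use the same consensus rule.*

The rules $f_e^*$ return a partition on every input. Groups of size two cannot be avoided, because transitivity places no constraint on an isolated pair. The main step in the proof is the following lemma.

**Lemma 5.2.** *Under the hypotheses of Theorem 4, any two distinct pairs $e,e'$ that share a vertex satisfy*
$$\Delta(f_e,f_{e'})\le\Delta_0:=\frac2\alpha\Big(\frac\varepsilon\alpha\Big)^{\alpha/4}.$$

The difficulty is that $x_e$ and $x_{e'}$ are correlated, whereas the defect treats them as independent. We isolate a random set of coordinates on which $x_e$ vanishes and $x_{e'}$ is fresh, and apply Lemma 3.2 to the remaining coordinates. Appendix B.2 gives the complete proofs.

### 5.3 Weighted Fusion

Suppose that the modalities are planted partition graphs. Any entrywise function of their adjacency matrices then gives a pair of vertices an expected weight that depends only on its agreement pattern. This motivates the graph $\mathbf H_w$ on $\Omega$ in which $u,v$ are joined with weight $w(z(u,v))\ge0$, loops included. It has one vertex per signature, so it models independent modalities with clusters of equal size. Let $\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of its normalized Laplacian.

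**Theorem 5.** *Let every $k_i\ge3$ and let $w\not\equiv0$. If $\lambda_{k+1}>4\lambda_k$ for some $k<|\Omega|$, then there is a set $J$ with $k=\prod_{i\in J}k_i$ such that the bottom $k$ eigenvectors span exactly the same space as the indicator vectors of the clusters $\mathcal C_J(v)$.*

The $k$-way expansion $\rho(k)$ satisfies $\lambda_k\le2\rho(k)$ (Lee et al., 2014). So the hypothesis holds whenever the gap parameter $\Upsilon(k)=\lambda_{k+1}/\rho(k)$ used by Anonymous (2027) exceeds $8$.

*Proof.* A step of the random walk on $\mathbf H_w$ draws a pattern $z$ from a fixed distribution. It keeps the coordinates in $z$, and moves every other coordinate to a uniformly random different value.

Let $V_S$ be the span of the products $\prod_{i\in S}\phi_i(u_i)$ in which each $\phi_i$ has mean zero. The Laplacian acts on $V_S$ as the scalar
$$\lambda(S)=\mathbb E_z\Big[1-\prod_{i\in S\setminus z}\frac{-1}{k_i-1}\Big].$$
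A non-empty product in this formula lies in $[-1/2,1/4]$. Setting $\varphi(S)=\Pr[S\not\subseteq z]$, we get $\frac34\varphi(S)\le\lambda(S)\le\frac32\varphi(S)$.

Let $\mathcal F=\{S:\lambda(S)\le\lambda_k\}$. If $S,S'\in\mathcal F$ and $U\subseteq S\cup S'$, then
$$\lambda(U)\le\tfrac32\big(\varphi(S)+\varphi(S')\big)\le4\lambda_k<\lambda_{k+1},$$
and so $U\in\mathcal F$. Hence $\mathcal F$ consists of all subsets of one set $J$. The bottom $k$ eigenvectors span $\bigoplus_{S\subseteq J}V_S$, which is the space of functions of $u_J$. □

## 6 EXAMPLES

### 6.1 Tightness of the Bounds

Let $f=\mathrm{AND}_A\vee\mathrm{AND}_B$, where $A$ and $B$ are disjoint sets of size $s\ge1$. Let all biases of $\mu$ equal $t\le1/2$, and put $D=\mu(f)\le2t^s$. We claim that $\delta_\mu(f)\ge D/4$.

If $J$ contains $A$ or $B$, then $\mathrm{dist}_\mu(f,\mathrm{AND}_J)\ge t^s(1-t^s)\ge D/4$. Otherwise $J$ misses a coordinate of each, so $f$ vanishes on at least a quarter of the subcube $\{J\subseteq z\}$. Writing $M$ for the measure of this subcube, the distance is then at least $M/4+\max\{0,D-3M/4\}\ge D/3$. This proves the claim, which we use in three cases.

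**Case 1: the AND test.** Take $t=1/2$. Since $f$ is monotone, the test can fail only when $f$ accepts all $m$ inputs. Hence $\varepsilon\le D^m$ and $\delta_\mu(f)\ge\varepsilon^{1/m}/4$. As $s$ is arbitrary, Theorem 2 is tight up to a constant factor for arbitrarily small $\varepsilon$.

**Case 2: equal clusters.** Give each modality three equal clusters, so that $t=1/3$. Then $\varepsilon\le3D^2$ and $\delta\ge\sqrt\varepsilon/7$. Part 4 of Theorem 3 is therefore tight up to a constant factor.

**Case 3: unequal clusters.** Take $\pi_i=(\frac12,\frac14,\frac14)$, so that $t=3/8$. A two-edge path that does not close uses one edge from each of the two terms of $f$. Hence $\varepsilon/3\le2(3/8)^{2s}$. On the other hand, $\mathbb Ed(v)^2\ge(\sum_a\pi_i(a)^3)^s=(5/32)^s$. Thus $\tau\le2(9/10)^s\to0$, although $\delta\ge D/4$. For unequal clusters, a small $\tau$ does not force small relative distance from any single consensus graph.

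### 6.2 The Role of the Assumptions

For two modalities with two equal clusters each, the rule $\mathbf 1[z_1=z_2]$ clusters the vertices by the parity of their labels. It has $\varepsilon=0$ and $\delta=1/4$. The diversity assumption therefore cannot simply be dropped.

Neither can independence. Suppose the modalities are noisy copies of one hidden partition. As $\ell$ grows, thresholding the number of agreements recovers that partition, while staying a constant distance from every consensus rule. If the modalities are independent and diverse conditionally on a hidden class, Theorem 3 still applies inside each class.

## 7 CONCLUSIONS

For independent, diverse modalities, a pairwise rule whose fused graph is nearly transitive is close to zero or to the consensus of a subset of the modalities. The error is polynomial and does not depend on the number of modalities. In this setting, the intersections that earlier work adopts as a definition are essentially the only clusters such a rule can produce. The same structure theorem determines the soundness of the AND test up to a constant factor. We have not determined the best exponent for unequal clusters or in Theorem 4, and our clustering theorems do not cover modalities with two clusters.

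## APPENDIX

## A OMITTED DETAILS FOR SECTION 3

*Proof of Lemma 3.1.* Let $r_i$ be the correlation coefficient of $y_i$ and $z_i$. Let $\chi_S$ and $\chi'_S$ be the orthonormal bases for $y$ and $z$. Then $\mathbb E[\chi_S(y)\mid z]=\big(\prod_{i\in S}r_i\big)\chi'_S(z)$, so
$$\Pr[g(y)\ne h(z)]\ge\mathbb E\big(g(y)-\mathbb E[g(y)\mid z]\big)^2=\sum_S\hat g(S)^2\Big(1-\prod_{i\in S}r_i^2\Big).$$
For $i\notin I$, let $a$ and $b$ be the means of $y_i$ and $z_i$. Then
$$r_i^2=\frac{ab}{(1-a)(1-b)}=1-\frac{1-a-b}{(1-a)(1-b)}\le1-\gamma.$$
Every $S\not\subseteq I$ therefore contributes at least $\gamma\hat g(S)^2$. □

*Proof of Lemma 3.2.* We use the following form of the theorem of Mossel et al. (2013). Draw $y'$ from a product of finite probability spaces, and obtain $y$ by resampling each coordinate independently with probability $\beta$. If $0<p<1$ and $(1-p)^2\ge1-\beta$, then all non-negative functions $F',G$ satisfy
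$$\mathbb E[F'(y')G(y)]\ge\|F'\|_p\|G\|_p.$$

The law of $(x_i,y_i)$ dominates $\beta$ times the product of its marginals. It is therefore a mixture of that product, with weight $\beta$, and another coupling of the same marginals. Draw $(x,y')$ from these other couplings and resample $y'$ to obtain $y$. Then $(x,y)$ has the required law.

Apply the inequality with $F'(y')=\mathbb E[F(x)\mid y']$ and $p=\beta/2$. A function with values in $[0,1]$ has $p$-norm at least its mean raised to the power $1/p$, and the lemma follows. □

## B OMITTED DETAILS FOR SECTION 5

### B.1 Proof of Parts 2 and 3 of Theorem 3

We may assume $D>0$. Put $\kappa=4\varepsilon/(\gamma^2D^2)$. If $\kappa\ge1/4$, then $D\le4\sqrt\varepsilon/\gamma$ and $\delta\le1\le4\kappa$, which gives both parts. So assume $\kappa<1/4$.

**Choosing a cluster.** We have
$$\mathbb Ee(v)=\frac{2\varepsilon}3=\frac{\gamma^2\kappa}6D^2\le\frac{\gamma^2\kappa}6\,\mathbb Ed(v)^2,$$
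and $e(v)=0$ whenever $d(v)=0$. Hence some vertex $v$ has $d:=d(v)>0$ and $e(v)\le\gamma^2\kappa d^2/6$. Lemma 5.1 gives $\delta_{\mu_v}(f)\le\kappa d<d$. So there is a set $J$ for which $A=\mathcal C_J(v)$ satisfies
$$\pi(A\triangle N(v))\le\kappa d,\qquad M:=\pi(A)\ge3d/4.$$

Let $B=\{z:f(z)\ne\mathrm{AND}_J(z)\}$. Every $u\in A$ has $\mathcal C_J(u)=A$, and so
$$\mu_u(B)=\pi(N(u)\triangle A)\le\pi(N(u)\triangle N(v))+\kappa d.$$
From now on, draw $u$ from $\pi$ conditioned on $A$. Then
$$\Pr[u\notin N(v)]\le\frac{4\kappa}3,\qquad \mathbb E\Big[\mathbf 1[u\in N(v)]\,\frac{\mu_u(B)}M\Big]\le\frac{e(v)+\kappa d^2}{M^2}\le\frac{9\kappa}4.\tag{2}$$

**Changing the measure.** For $i\in J$, the bias of $\mu_u$ is $t_i=\pi_i(v_i)$, and $M=\prod_{i\in J}t_i$. Let $\tilde\mu_u$ be obtained from $\mu_u$ by replacing these biases with $p_i$. Outside $J$ the coordinates of $u$ are independent with laws $\pi_i$, so $\mathbb E\tilde\mu_u=\mu$. Therefore
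$$\delta\le\mu(B)\le\Pr[u\notin N(v)]+\mathbb E\big[\mathbf 1[u\in N(v)]\,\tilde\mu_u(B)\big].\tag{3}$$

**Part 2.** Since $t_i^2\le p_i\le1$, we have $|p_i-t_i|\le1-t_i$. Hence
$$\sum_z\frac{\tilde\mu_u(z)^2}{\mu_u(z)}=\prod_{i\in J}\Big(1+\frac{(p_i-t_i)^2}{t_i(1-t_i)}\Big)\le\prod_{i\in J}\frac1{t_i}=\frac1M.$$
By Cauchy–Schwarz, $\tilde\mu_u(B)\le\sqrt{\mu_u(B)/M}$. Combining (2), (3) and Jensen's inequality gives
$$\delta\le\tfrac43\kappa+\tfrac32\sqrt\kappa\le\tfrac52\sqrt\kappa=\frac{5\sqrt\varepsilon}{\gamma D}.$$

**Part 3.** If $t_i\le3/5$, then
$$\frac{p_i}{t_i}\le\frac1{t_i},\qquad\frac{1-p_i}{1-t_i}\le1+t_i\le\frac1{t_i}.$$
Thus $\tilde\mu_u\le\mu_u/M$ pointwise. Now (2) and (3) give $\delta\le\frac43\kappa+\frac94\kappa\le4\kappa=16\varepsilon/(\gamma^2D^2)$.

In both parts, the final bound in the theorem follows from $\delta\le D$. □

### B.2 Proof of Lemma 5.2 and Theorem 4

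Each $\mu_e$ has all its biases in $[\alpha,1-\alpha]$. If two distinct pairs share a vertex, then in each modality their two agreement bits take all four values with probability at least $\alpha$. Also $\alpha\le1/5$.

*Proof of Lemma 5.2.* Let $x,y,z$ be the patterns of $e$, of $e'$ and of the third pair of their triple. Let $f,g,h$ be the corresponding rules.

**Step 1: using transitivity.** Condition on $x$. The pairs $(y_i,z_i)$ remain independent, and their bits remain non-constant. If $x_i=0$, then $y_i$ and $z_i$ are never both $1$, and are both $0$ with probability at least $\alpha$. Apply Lemma 3.1 to the conditional law, with $I=x$. The event that $f(x)=1$ and $g(y)\ne h(z)$ has probability at most $\varepsilon$, so
$$\mathbb E\big[f(x)\,\mathrm{Var}(g(y)\mid x,y_x)\big]\le\varepsilon/\alpha.\tag{4}$$
Here $y_x$ is the restriction of $y$ to the coordinates in $x$.

**Step 2: isolating fresh coordinates.** Put $r=\alpha/2$, and write the law of $(x_i,y_i)$ as a mixture of two components. In the first, which has weight $r$, we have $x_i=0$ and $y_i$ has its marginal law. The second component is what remains. It has the same $y_i$-marginal, and gives each of the four values probability at least $\alpha/2$.

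Let $R$ be the random set of coordinates drawn from the first component. Then $x\subseteq R^c$. Given $R$, the pattern $y$ has law $\mu_{e'}$, and $y_R$ is independent of $(x,y_{R^c})$. Therefore
$$\mathrm{Var}(g(y)\mid R,x,y_{R^c})=V_R(y_{R^c}),$$
where $V_R$ is the conditional variance of $g$ under $\mu_{e'}$ given the coordinates outside $R$. This function takes values in $[0,1]$ and has mean $T_g(R^c)$.

The variables $(R,x,y_{R^c})$ determine $(x,y_x)$. So the law of total variance and (4) give
$$\mathbb E\big[f(x)V_R(y_{R^c})\big]\le\varepsilon/\alpha.$$

**Step 3: removing the correlation.** Given $R$, apply Lemma 3.2 with $\beta=\alpha/2$ to the coordinates outside $R$. This gives
$$\mathbb E\big[f(x)V_R(y_{R^c})\mid R\big]\ge\big(\mathbb E[f(x)\mid R]\cdot T_g(R^c)\big)^{4/\alpha}.$$
By Jensen's inequality, $\mathbb E[f(x)T_g(R^c)]\le(\varepsilon/\alpha)^{\alpha/4}$.

Given $x$, each coordinate with $x_i=0$ lies in $R$ with probability at least $r$. Hence
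$$\mathbb E[f(x)T_g(R^c)]=\sum_S\hat g(S)^2\,\mathbb E\big[f(x)\mathbf 1[S\cap R\ne\emptyset]\big]\ge r\,\Delta(f,g),$$
which proves the lemma. □

*Proof of Theorem 4.* Write $D_e=\mu_e(f_e)$, and set
$$a=\frac{\ln(1/\alpha)}\alpha,\qquad\theta=\varepsilon^c,\qquad\theta_1=\tfrac12(\theta/2)^a,\qquad\theta_2=\tfrac12\theta_1^{4/\alpha}.$$
Up to a factor depending only on $\alpha$, the number $\theta_2$ is a fixed power of $\theta$. We can therefore choose $c>0$ and $\varepsilon_0\in(0,1)$, depending only on $\alpha$, such that every $\varepsilon\le\varepsilon_0$ satisfies
$$\varepsilon\le\theta_2\le\theta_1\le\theta,\qquad\Delta_0\le\alpha^2\theta\,\theta_2^2/6.$$
For $\varepsilon>\varepsilon_0$, the theorem holds with singleton groups once $C\ge\varepsilon_0^{-c}$. So assume $\varepsilon\le\varepsilon_0$.

Lemma 5.2 and part 2 of Theorem 1, with $\gamma=\alpha$, give the following statement.

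> $(*)$ Suppose that distinct pairs $e,e'$ share a vertex and $D_e,D_{e'}\ge\theta_2$. Then $f_e$ and $f_{e'}$ have the same core $J$. Moreover $\mathrm{dist}_{\mu_e}(f_e,\mathrm{AND}_J)\le\alpha\theta\theta_2\le\min\{\theta,D_e/2\}$, and the same holds for $e'$.

Call $e$ *heavy* if $D_e\ge\theta$, and let the groups be the connected components of the graph of heavy pairs. A pair joining two groups is not heavy, so its rule is within $\theta$ of zero. It remains to treat a group with at least three vertices.

By $(*)$ and connectivity, all heavy pairs in this group have the same core $J$ and are within $\theta$ of $\mathrm{AND}_J$. For such a pair,
$$(1-\alpha)^{|J|}\ge\mu_e(\mathrm{AND}_J)\ge D_e/2\ge\theta/2,$$
so $|J|\le\alpha^{-1}\ln(2/\theta)$. It follows that *every* pair $e$ satisfies
$$\mu_e(\mathrm{AND}_J)\ge\alpha^{|J|}\ge2\theta_1.\tag{5}$$

Call a pair in the group *good* if $D_e\ge\theta_1$, its core is $J$, and its rule is within $\theta$ of $\mathrm{AND}_J$. All heavy pairs in the group are good.

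Suppose that $uv$ and $vw$ are good, with $u\neq w$. By Lemma 3.2, both are fused edges with probability at least $\theta_1^{4/\alpha}=2\theta_2$. Hence $D_{uw}\ge2\theta_2-\varepsilon\ge\theta_2$. Applying $(*)$ to $uv$ and $uw$ shows that $f_{uw}$ has core $J$ and is within $\min\{\theta,D_{uw}/2\}$ of $\mathrm{AND}_J$. By (5),
$$D_{uw}\ge\tfrac23\,\mu_{uw}(\mathrm{AND}_J)\ge\theta_1.$$
So $uw$ is good. Since the group is connected by good pairs, all of its pairs are good. Setting $f_e^*=\mathrm{AND}_J$ on these pairs completes the proof. □
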